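# On the I/O Complexity of Loop Programs with Dependencies: Tight Bounds for Large Triangular Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection arguments bound the data movement of a loop nest from its array subscripts, but they cannot tell whether the dependencies allow that bound to be attained. We determine the true asymptotic cost for *triangular programs*. In these programs all loops range over $\{1,\dots,N\}$, guards compare loop variables, and subscripts are tuples of loop variables. Updates are commutative reductions or in-place updates ordered along one loop, with a restriction on which intermediate versions the deepest statements may read. Statements may depend on each other cyclically, as in unpivoted LU factorization and modified Gram–Schmidt.

For every such program of depth $d$, we give a computable rational number $\sigma$ such that the red-blue pebbling cost, with recomputation allowed, is $\Theta(N^d/M^{\sigma-1})$. This holds when the fast memory size $M$ exceeds a constant and $N\ge M^{2d}$. Constants depend on the program. The lower bound also holds for the total I/O of $P$ processors when $N/(PM)$ exceeds a constant.

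The exponent is the value of a finite game whose payoffs are linear programs. We exhibit a program whose cost lies polynomially between the projection bound and the cost of rectangular tiling. We also exhibit two statements that together cost $\sqrt M$ times more than either does alone.

## 1 Introduction

The cost of a dense linear algebra kernel is often governed by the data it moves. Since Hong and Kung [1], the standard way to bound this cost has been to ask how many iterations can be executed from $O(M)$ array elements. For a single loop nest whose iterations may be reordered freely, the answer is given by a linear program, and a tiling attains it [2, 3, 4].

Factorizations consist of several statements that feed each other across iterations. Kwasniewski et al. [5] proposed a general lower bound method for such programs, which they call Disjoint Array Access Programs (DAAP), and applied it to LU factorization. Their schedule for LU was designed by hand, and they point out that no general method turns such bounds into valid schedules.

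For some programs no such translation exists, because the projection bound is too low. Eyraud-Dubois et al. [6] showed that one dependency pattern, the *hourglass*, raises the cost of modified Gram–Schmidt and Householder QR polynomially above it. This leaves a general question: **given a program with dependencies, what is its I/O complexity, and which schedule attains it?**

We answer this question, up to constant factors and for large $N$, for the triangular programs of Section 2.2. They have the subscripts, versions and triangular loop bounds of the LU example in [5]. They need not have disjoint accesses, but they exclude arithmetic in subscripts and data-dependent pivoting.

Our contributions are:

- A computable rational exponent $\sigma$ for every triangular program of depth $d$ (Section 3).
- A lower bound of $\Omega(N^d/M^{\sigma-1})$ on the total I/O of $P$ processors when $N/(PM)$ exceeds a constant. It allows recomputation and arbitrary reduction trees (Section 4).
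- A sequential schedule that respects all dependencies and attains this bound for $N\ge M^{2d}$ (Section 5).
- Examples of two effects beyond the hourglass: intermediate exponents caused by wavefronts, and conflicts between statements (Section 6).

## 2 Background

Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on the program. We write $[n]=\{1,\dots,n\}$.

### 2.1 Machine Model

There are $P$ processors, each with a private fast memory of $M$ words, and an unbounded slow memory. We count the loads and stores of all processors together. A direct transfer between processors, as permitted in [5], can be simulated by a store and a load, so it affects our lower bound by at most a factor of two.

### 2.2 Input Programs

A program is a finite set of statements. A statement of depth $\ell$ has $\ell$ iteration variables ranging over $[N]$. Its *guard* is a conjunction of comparisons $<,\le,\ne$ between these variables that can be satisfied by distinct values. An *instance* is a statement together with values satisfying its guard. Let $d\ge1$ be the largest depth.

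An instance updates one array element, its *target*, from a constant number of operands. Every subscript is a tuple of iteration variables, possibly with repetitions. The initial value of each element is an input, and its final value is an output. There are two kinds of statement.

1. A *commutative* statement has the form $A[\phi]\mathrel{\oplus}=f(\dots)$. The contributions to an element may be combined in any order. Several such statements may write the same array.
2. An *ordered* statement has the form $A[\phi]\leftarrow f(A[\phi],\dots)$. The subscript $\phi$ contains all variables except one, the *scan variable*. The statement specifies whether the updates of an element are applied in increasing or decreasing order of that variable. No other statement writes $A$.

An operand is either the final value of an element or a *tap*. A tap reads the version just before, or just after, an instance of an ordered statement. That instance is named by a tuple of the reader's variables and must exist. In particular, an ordered statement taps itself.

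Write $x\to y$ if the update $x$ is included in a version read by $y$. The program is **triangular** if:

- **(C1)** Each variable of a statement occurs in the subscript of its target or of an operand element.
- **(C2)** A statement of depth $d$ taps only statements of depth $d$, and only at permutations of its own variables.
- **(C3)** The relation $\to$ is acyclic for every $N$.

**Example.** Unpivoted LU factorization is the triangular program
$$A[i,j]\leftarrow A[i,j]-L[i,k]\,A[k,j]\quad(k<i,\ k<j),\qquad L[i,k]\mathrel{\oplus}=A[i,k]/A[k,k]\quad(k<i).$$

**Note.** An accumulator initialized to zero counts as an input array. A temporary that is not meant to be stored should be written into $f$.

### 2.3 I/O Complexity and Pebble Games

A *version* of an element is a nonempty set consisting of some of its updates and possibly its initial value. For an ordered array, it must consist of the initial value and a prefix of the updates. The final version contains everything.

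At the start, the initial values have blue pebbles. Each processor has $M$ red pebbles and may make the following moves:

- load a blue version, store a red version, or discard a red pebble;
- evaluate an instance whose operands it holds, obtaining the next version of the target (ordered case) or the single contribution (commutative case);
- merge two disjoint versions of an element of a commutative array.

The game ends when all final versions are blue. An instance may be evaluated many times. Let $Q_P(N,M)$ be the least total number of loads and stores.

A *polymatroid* on a finite set is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(i\mid U)=h(U\cup\{i\})-h(U)$. The joint entropies of a collection of random variables form a polymatroid.

## 3 Dependencies Across Multiple Statements

### 3.1 The block graph

Let the variables range over $\mathbb Q$ instead of $[N]$, and let $\prec$ be the transitive closure of $\to$. We use three facts.

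First, $\prec$ is irreflexive. A cycle would use finitely many values and would contradict (C3).

Second, whether $x\prec y$ depends only on the two statements and the relative order of the values in $x$ and $y$. This is because order automorphisms of $\mathbb Q$ preserve $\to$. There are finitely many such order types, so $\prec$ is computable by fixed-point iteration.

Third, each order type in $\prec$ is witnessed by a path that uses at most $g$ further values, for some constant $g$. Hence $x\prec y$ is an actual dependency over $[N]$ whenever the values of $x$ and $y$ are multiples of $g+1$ and are at most $N-g$. Conversely, every actual dependency belongs to $\prec$.

The lexicographic order on $\mathbb Q\times\mathbb Q$ is isomorphic to $\mathbb Q$. We may therefore write an index as a pair (*cell*, *offset*). A **block** is a statement of depth $d$ with an assignment of distinct cells to its variables that satisfies the guard. We also write $B$ for the set of cells of a block $B$. An instance of $B$ is an offset vector $x\in\mathbb Q^B$. Let $q$ be a constant bounding the number of blocks on one set of cells.

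The **block graph** $\Gamma$ has the blocks as vertices. It has an arc from $B$ to $B'$ with sign vector $\delta\in\{-,0,+\}^{B\cap B'}$ if there are instances $x$ of $B$ and $y$ of $B'$ with
$$x\prec y,\qquad \operatorname{sign}(y_a-x_a)=\delta_a\quad(a\in B\cap B').$$
The blocks and $\delta$ determine the order type. So $x\prec y$ then holds for *all* pairs with these signs. Loops and parallel arcs are allowed.

For a set $Z$ of cells, let $\Gamma_Z$ consist of the blocks containing $Z$ and the arcs between them that vanish on $Z$. A *component* is a strongly connected component of some $\Gamma_Z$, with its internal arcs. If a component $\mathcal K$ has arcs, we define two sets.

- The *monotone cells* $G(\mathcal K)$ belong to every block of $\mathcal K$ and do not receive both signs $+$ and $-$ among its arcs.
- The *advancing cells* $E(\mathcal K)\subseteq G(\mathcal K)$ are those that receive a nonzero sign. We denote this sign by $\varepsilon_a$.

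**Lemma 1.** *Let $\mathcal K$ have arcs, and let $x,y$ be instances of blocks $B,B'\in\mathcal K$. If $\varepsilon_a(y_a-x_a)>0$ on $E$ and $y=x$ on $G\setminus E$, then $x\prec y$. Moreover, $E\neq\emptyset$.*

*Proof.* By strong connectivity, there is a nonempty walk from $B$ to $B'$ in $\mathcal K$ with two properties. For each $a\in E$, it uses an arc that is nonzero at $a$. For each $a\in(B\cap B')\setminus G$, it either visits a block without $a$ or uses both signs at $a$.

We choose offsets along the walk that realize the signs of its arcs, starting at $x$ and ending at $y$. This can be done separately for each cell.

On $G\setminus E$, the offsets are constant. On $E$, we divide the required displacement among the nonzero steps. For any other cell of $B\cap B'$, either the two ends are unrelated or steps of both signs allow any displacement. For all remaining cells, at most one end is prescribed. Transitivity gives $x\prec y$.

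If $E$ were empty, this would give $x\prec x$. ∎

### 3.2 The exponent

By (C2), a block taps only blocks on the same cells. Let $\mathcal U(B)$ be the following family of subsets of $B$. For every block reachable from $B$ through taps, including $B$, and every subscript of its statement, it contains the set of cells of that subscript.

For a list $\mathcal F=((G_1,a_1),\dots,(G_r,a_r))$ with $a_k\in G_k\subseteq B$, let $\lambda(B,\mathcal F)$ be the value of the linear program

$$
\begin{aligned}
\max\ h(B)\quad\text{s.t.}\quad & h\text{ is a polymatroid on }B,\\
& h(U)\le1 &&\text{for } U\in\mathcal U(B),\\
& h(a_k\mid G_k\setminus\{a_k\})=0 &&\text{for } k\in[r].
\end{aligned}\tag{1}
$$

A *position* is a pair $(\mathcal K,\mathcal F)$. The starting positions are the components of $\Gamma$ with the empty list. A position is *terminal* if $\mathcal K$ has no arcs or if $|G(\mathcal K)|=d$.

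At any other position, a scheduler *pins* a cell $a\in E(\mathcal K)$ and appends $(G(\mathcal K),a)$ to $\mathcal F$, obtaining $\mathcal F'$. An adversary then selects a component $\mathcal K'\subseteq\mathcal K$ of $\Gamma_Z$, where $Z$ is the set of all pinned cells. These components partition the blocks of $\mathcal K$. Define

$$
\operatorname{val}(\mathcal K,\mathcal F)=
\begin{cases}
\min_{B\in\mathcal K}\lambda(B,\mathcal F)&\text{at a terminal position},\\[2pt]
\max_{a\in E(\mathcal K)}\ \min_{\mathcal K'}\operatorname{val}(\mathcal K',\mathcal F')&\text{otherwise},
\end{cases}
$$

$$\sigma=\max\Big\{1,\ \min_{\mathcal K}\operatorname{val}(\mathcal K,\emptyset)\Big\}.$$

The pinned cells are distinct and lie in every remaining block, so a play has at most $d$ rounds. Passing to a subcomponent only removes blocks and arcs. Therefore
$$G_1\subseteq G_2\subseteq\dots\subseteq G_r.\tag{2}$$

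**Intuition.** *Pinning $a$ commits the schedule to subcomputations in which the offset at $a$ is determined by the other monotone offsets. All statements in a component must make the same commitment, and the one with the least reuse sets the cost.*

We can now state the main result.

**Theorem 1.** *For every triangular program of depth $d$, the number $\sigma$ is rational, lies in $[1,d]$, and is computable from the program. There are positive constants $c,C,M_0$ such that for all $M\ge M_0$:*

*(a) if $N\ge CPM$, then $Q_P(N,M)\ge c\,N^d/M^{\sigma-1}$;*

*(b) if $N\ge M^{2d}$, then $Q_1(N,M)\le C\,N^d/M^{\sigma-1}$.*

*Proof of the claims about $\sigma$.* Up to renaming cells, there are finitely many linear programs (1). Each has integer coefficients and is feasible. By (C1), $h(\{a\})\le1$ for every cell, so each value is a rational number at most $d$.

Reachability in $\Gamma_Z$ depends only on order types relative to $Z$ and is computable by fixed-point iteration. Represent a position by $\mathcal F$ and one block $B\in\mathcal K$. Up to automorphisms fixing the cells of $B$, there are finitely many blocks and arcs in $\mathcal K$. So we can compute $G$, $E$ and representatives of all successor positions, and evaluate the recursion. ∎

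We prove (a) in Section 4 and (b) in Section 5.

## 4 General I/O Lower Bounds

### 4.1 Phases, pieces, and access sizes

Fix a pebbling of optimal cost $Q=Q_P(N,M)$ with the fewest moves. Cut it into consecutive *phases* of $PM$ I/O operations, the last possibly shorter. Within a phase, cut each processor's moves into *pieces* of at most $M$ I/O operations. At most $2P$ pieces per phase are needed. The total number $s$ of pieces thus satisfies
$$s\le 2Q/M+2P.\tag{3}$$

An element is *exposed* in a piece if one of its versions is loaded or stored in the piece, or is held by the processor at its start or end. A piece exposes at most $3M$ elements.

**Lemma 2.** *If an instance is evaluated in a piece, then its target and its operand elements are exposed in that piece.*

*Proof.* Every version read as an operand contains the initial value of its element. That value must have been present, in some version, at the start of the piece, or must have been loaded. This also covers ordered targets.

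A commutative contribution is carried through merges into a version that is stored or read as an operand, since otherwise a move could be deleted. Either this happens within the piece, or a version of the target is still held at its end. ∎

Fix an optimal strategy of the adversary. It defines a finite tree of positions that branches on the scheduler's choices. At each internal node choose a *reference block* $R\in\mathcal K$. At each leaf choose a block $B$ with $\lambda(B,\mathcal F)\le\sigma$. Let $\mathcal A$ be the finite set of cells of all chosen blocks.

Increase $g$ so that $g\ge q$, and put
$$K=\Big\lfloor \frac{N}{(g+1)|\mathcal A|}\Big\rfloor-1.$$
Map $\mathcal A\times[K]$, in order, to the first $|\mathcal A|K$ positive multiples of $g+1$. For the rest of this section, instances of the chosen blocks have offsets in $[K]$. They are then actual instances, and $\prec$ between them is an actual dependency.

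Let $\tau(x)$ be the phase in which $x$ is first evaluated. Then $x\prec y$ implies $\tau(x)\le\tau(y)$. Taking $C$ large ensures $K>6PM$.

**Lemma 3.** *Let $B$ be a chosen block. After removing $O(Ms)$ exceptional instances of $B$, the following holds for every piece and every $U\in\mathcal U(B)$: the instances of $B$ evaluated in the piece have at most $3M$ distinct projections $x_U$.*

*Proof.* Call a version *anchored* if it is loaded in some piece or held at the start of some piece. At most $2Ms$ versions are anchored.

For each block reachable from $B$, fix a chain of fewer than $q$ taps leading to it. Starting from $x^0=x$, let $x^{i+1}$ be the last update in the version that $x^i$ taps along this chain. The values of $x$ are more than $g$ apart and have room $g$ on both sides. So each step changes at most one index, by one, and the values of $x^i$ are a fixed translate of those of $x$.

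Call $x$ exceptional if one of these tapped versions is anchored. Each anchored version makes $O(1)$ instances exceptional.

If $x$ is not exceptional and is evaluated in a piece, then by induction every $x^i$ is evaluated in that piece. For $U\in\mathcal U(B)$, distinct projections $x_U$ therefore give distinct exposed elements, by Lemma 2. ∎

### 4.2 Dependencies constrain subcomputations

**Lemma 4.** *Let $\mathcal K$ be an internal node of the tree, and let $x,y$ be instances of chosen blocks of $\mathcal K$. If $\varepsilon_a(y_a-x_a)\ge2$ on $E$ and $y=x$ on $G\setminus E$, then $\tau(x)<\tau(y)$.*

*Proof.* Since $|G|<d$, the block of $x$ has a cell $b\notin G$. Obtain $z$ from $x$ by adding $\varepsilon_a$ at each $a\in E$ and choosing $z_b\in[K]$ arbitrarily. By Lemma 1, $x\prec z\prec y$.

If $\tau(x)=\tau(y)$, all $K$ choices of $z$ are evaluated in one phase. By (C1) and Lemma 2, they expose $K$ distinct elements. But the pieces of a phase expose at most $6PM<K$ elements. ∎

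Put $\gamma_k=(5d)^{d+1-k}$ for $0\le k\le d$. Then
$$\sum_{j=k+1}^{d}2d\gamma_j\le\gamma_k/2\le\gamma_k-2.\tag{4}$$

Consider a leaf with block $B$ and list $\mathcal F$. Let $\varepsilon_{a_k}$ be the sign of $a_k$ at the node where it was pinned. An instance $x$ of $B$ is **rigid** for this leaf if there is no $k$ and no instance $x'$ of $B$ with
$$\tau(x')=\tau(x),\qquad x'=x\text{ on }G_k\setminus\{a_k\},\qquad \varepsilon_{a_k}(x_{a_k}-x'_{a_k})\ge\gamma_0.\tag{5}$$

The key lemma says that every pebbling behaves like some play of the scheduler on a constant fraction of the instances.

**Lemma 5.** *There are $\Omega(K^d)$ pairs consisting of a leaf and an instance rigid for it.*

*Proof.* A vector $\omega\in[K]^{\mathcal A}$ determines, by restriction, an instance $B(\omega)$ of every chosen block. Start at the root with any $\omega$ whose entries lie in $(\gamma_0,K-\gamma_0]$. We descend the tree, adjusting $\omega$ in each round.

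Suppose round $k$ is played at $\mathcal K$, with reference block $R$ and $E=\{p_1,\dots,p_t\}$. Let $\gamma=\gamma_k$ and $\boldsymbol\varepsilon=\sum_{a\in E}\varepsilon_a\mathbf e_a$, where the $\mathbf e_a$ are unit vectors. Define
$$\omega^0=\omega,\qquad \omega^j=\omega^{j-1}+2\gamma\boldsymbol\varepsilon-2\gamma t\,\varepsilon_{p_j}\mathbf e_{p_j}\quad(j\in[t]).$$
This is a closed walk: $\omega^t=\omega^0$. Hence for some $j$,
$$\tau(R(\omega^j))\le\tau(R(\omega^{j-1})).\tag{6}$$
Pin $a=p_j$, follow the adversary's reply, and replace $\omega$ by $\omega'=\omega^{j-1}+\gamma\boldsymbol\varepsilon$.

All these vectors are within $2d\gamma$ of $\omega$ in each entry. By (4), all vectors used in the descent stay in $[K]^{\mathcal A}$.

Let $x$ be the instance of the leaf block determined by the last vector. We show that (5) fails for round $k$. Later rounds do not change offsets on $G\setminus E$, because all arcs of $\mathcal K$ vanish there. By (4), they change each other offset by at most $\gamma-2$ in total. So $x=\omega'$ on $G\setminus E$, and $|x_b-\omega'_b|\le\gamma-2$ for $b\in E$. Lemma 4 gives
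$$\tau(R(\omega^{j-1}))<\tau(x).$$

Suppose $x'$ satisfies (5). We have $\omega^j=\omega'+\gamma\boldsymbol\varepsilon-2\gamma t\,\varepsilon_a\mathbf e_a$ and $\gamma_0\ge2\gamma t$. It follows that $\varepsilon_b(\omega^j_b-x'_b)\ge2$ for every $b\in E$, and that $\omega^j=x'$ on $G\setminus E$. Lemma 4 gives
$$\tau(x)=\tau(x')<\tau(R(\omega^j)).$$
The last two displays contradict (6). So $x$ is rigid.

There are $(K-2\gamma_0)^{|\mathcal A|}$ starting vectors. A given leaf and instance arise from at most $(2\gamma_0+1)^dK^{|\mathcal A|-d}$ of them. Taking $C$ large enough that $K\ge4\gamma_0$ proves the claim. ∎

### 4.3 Finding the I/O lower bound

*Proof of Theorem 1(a).* If at least half of the pairs in Lemma 5 have an exceptional instance, then $s=\Omega(N^d/M)$. Since $\sigma\ge1$, this gives $s=\Omega(N^d/M^\sigma)$.

Otherwise, group the non-exceptional pairs by leaf, by the piece of first evaluation, and by the residues of all offsets modulo $\gamma_0$. There are $O(s)$ groups.

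Within a group, two instances that agree on $G_k\setminus\{a_k\}$ also agree at $a_k$. Otherwise they would differ there by at least $\gamma_0$, and one of them would not be rigid.

Let $x$ be uniformly distributed in a group, and put $h(U)=H(x_U)/\log(3M)$, where $H$ is entropy. By Lemma 3 and the preceding paragraph, $h$ is feasible in (1). So the group has at most $(3M)^\sigma$ members. Again $s=\Omega(N^d/M^\sigma)$.

Finally, $N^d/M^\sigma\ge(N/M)^d\ge CP$. For large $C$, the term $2P$ in (3) is therefore at most $s/2$, and $Q\ge Ms/4$. ∎

## 5 A Matching Schedule

If $\sigma=1$, executing one instance at a time costs $O(N^d)$, which proves Theorem 1(b). For the rest of this section, assume $\sigma>1$.

Fix an optimal strategy of the scheduler. Every block $B$ follows a unique path $\mathcal K_1\supseteq\dots\supseteq\mathcal K_r\supseteq\mathcal K$ of components containing it. The path ends at a terminal position with $\lambda(B,\mathcal F)\ge\sigma>1$. In particular, no subscript of a depth-$d$ statement contains all $d$ variables.

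### 5.1 Terminal components

Call an edge $x\to y$ *local* if it comes from a tap and $x,y$ belong to blocks on the same cells. A *class* is a maximal set of blocks that reach each other through taps. All blocks of a class have the same family $\mathcal U$.

**Lemma 6.**

*(i) If a terminal component has arcs, every dependency path witnessing one of them uses only local edges. Hence every terminal component lies in one class.*

*(ii) No two ordered blocks of a class scan the same cell in opposite directions.*

*Proof.* (i) Here $G(\mathcal K)$ is the entire cell set. Suppose a witnessing path from $x$ to $y$ has a nonlocal edge, and let $z\to z'$ be the first. We find a cell $b$ at which the offset of $z$ can be changed freely while preserving this edge.

If $z'$ reads a final value, take the cell of a variable missing from the target of $z$. If $z'$ taps, take the scan cell of $z$. The scan variable of the tapped instance must then lie in a different cell, since otherwise the edge would be local.

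Local edges are invariant under translation of offsets. Translating the path from $x$ to $z$ at $b$ therefore yields arcs with both signs at $b$ and all other signs unchanged. If $b$ was not pinned, both arcs belong to $\mathcal K$. If $b=a_k$, both belong to $\mathcal K_k$. In either case $b$ is not monotone in that component, a contradiction.

A terminal component without arcs is a single block, so the second sentence holds in both cases.

(ii) Let $B$ be a member of the class, and let $b$ be the scan cell of any member. Then $B\setminus\{b\}\in\mathcal U(B)$. If $b$ were pinned on the path of $B$, every feasible $h$ would satisfy $h(B)=h(B\setminus\{b\})\le1$. So $b$ is not pinned.

The arcs given by taps within the class, including loops, vanish outside these scan cells. Thus they all survive into the terminal component of $B$. That component has arcs, so all its cells are monotone. Opposite scan directions would give loops of both signs at one cell. ∎

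### 5.2 Tiles

Put $K=M^{d+1}$. Divide $[N]$ into consecutive cells of length $K$, with offsets $0,\dots,K-1$. An instance is a *leftover* if its depth is less than $d$ or two of its variables share a cell. There are $O(N^{d-1}K)$ leftovers. The other instances belong to $O((N/K)^d)$ blocks.

Along each path of the strategy, orient a cell $b$ at the first component in which it is monotone. Put $\bar x_b=K-1-x_b$ if it is advancing there with sign $-$, and put $\bar x_b=x_b$ in all other cases. Then $\bar x_b$ does not decrease along the arcs of that component or of any later one.

Fix a terminal position. By Lemma 6, its blocks share their cells and the linear program (1). Let $h$ be an optimal solution. Using (2), number the cells $1,\dots,d$ so that every $G_k$ is an initial segment. Define
$$w_{ij}=h(i\mid[j-1]\setminus\{i\})-h(i\mid[j]\setminus\{i\})\quad(i<j\le d),\qquad w_{i,d+1}=h(i\mid[d]\setminus\{i\}).$$
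These numbers lie in $[0,1]$. Telescoping gives, for $i\le r\le d$,
$$\sum_{j>r}w_{ij}=h(i\mid[r]\setminus\{i\}).\tag{7}$$
Taking $r=i$ and summing over $i$ shows that $\sum_{i<j}w_{ij}=h([d])$. Expanding the definition also gives, for $i<j\le d$,
$$h(j\mid[j-1])+w_{ij}=h(j\mid[j-1]\setminus\{i\}).\tag{8}$$

Let $m=\lfloor\eta M\rfloor$ for a small constant $\eta>0$, and let $n_{ij}=\lfloor m^{w_{ij}}\rfloor$. Write $\bar x_i$ in base $M$ with digits $\xi_{i1},\dots,\xi_{i,d+1}$, most significant first. The **label** of $x$ consists of

- the digits $\xi_{ij}$ with $j<i$;
- the quotients $\lfloor\xi_{ij}/n_{ij}\rfloor$ with $j>i$;
- the sums $c_j=\sum_{i\le j}\xi_{ij}$ for $j\in[d]$.

Let $T$ be the set of offset vectors with a given label. The corresponding **tile** consists of the instances, at the points of $T$, of all blocks of the terminal component. Points with an index above $N$ are omitted. Write $T_U$ for the projection of $T$ to the cells in $U$.

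**Intuition.** *Digit $j$ of cell $i$ may vary inside a tile, provided that digit $j$ of cell $j$ compensates. Each sum $c_j$ defines a wavefront. Only the last digits vary without compensation.*

**Lemma 7.**

*(i) A terminal component has $O(K^d/m^\sigma)$ tiles.*

*(ii) $|T_U|\le d^d m^{h(U)}$ for every $U\subseteq[d]$.*

*(iii) Every axis-parallel line meets $T$ in an interval.*

*(iv) For each $r\in[d]$, the function $u_r(x)=\sum_{i\le r}\lfloor\bar x_i/M^{d+1-r}\rfloor$ is constant on $T$. So is $v_k(x)=\bar x_{a_k}\bmod M^{d+1-|G_k|}$, for each pinned cell $a_k$.*

*Proof.* (i) The number of labels is at most
$$M^{d(d-1)/2}(dM)^d\prod_{i<j}\frac{2M}{n_{ij}}=O\big(M^{d(d+1)}/m^{h([d])}\big),$$
and $h([d])\ge\sigma$.

(ii) First choose the digits $\xi_{ij}$ with $i\in U$ and $j>i$. By (7), there are at most $\prod_{i\in U}m^{h(i\mid[i-1])}$ choices.

It remains to choose $\xi_{jj}$ for $j\in U$. Given $c_j$ and the digits already chosen, it is determined by $\sum_{i<j,\,i\notin U}\xi_{ij}$. This sum takes at most $d\,m^{\mu_j}$ values, where $\mu_j=\max_{i<j,\,i\notin U}w_{ij}$ and an empty maximum is zero.

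If $i<j$ and $i\notin U$, then $U\cap[j-1]\subseteq[j-1]\setminus\{i\}$. So (8) and submodularity give
$$h(j\mid[j-1])+\mu_j\le h(j\mid U\cap[j-1]).$$
The right-hand sides sum over $j\in U$ to $h(U)$.

(iii) Fix the label and all offsets except $x_i$. The digits $\xi_{ij}$ with $j<i$ are part of the label. Those with $i\le j\le d$ are determined by $c_j$. The last digit ranges over an interval.

(iv) We have
$$u_r=\sum_{j\le r}M^{r-j}\Big(c_j+\sum_{j<i\le r}\xi_{ij}\Big),$$
which depends only on the label. By (1) and (7), $w_{a_kj}=0$ for $j>|G_k|$. For these $j$ we have $n_{a_kj}=1$, so the label contains the digits that form $v_k$. ∎

### 5.3 The tiles respect all dependencies

Contract each tile to one node of the dependency graph. Keep each leftover as a node of its own.

**Lemma 8.** *The contracted graph has no cycles other than loops. Every dependency path between two instances of one tile uses only local edges.*

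*Proof.* Consider tiles $\Theta_1,\dots,\Theta_t$, with $t\ge1$, and dependencies $x^i\prec y^{i+1}$, where $x^i,y^i\in\Theta_i$ and indices are cyclic. The blocks of one tile lie in one terminal component. So these dependencies extend to a closed walk in $\Gamma$, and they are arcs of a single starting component.

Suppose they are arcs of a nonterminal component $\mathcal K_k$. The pair $(u_{|G_k|},v_k)$ depends only on the oriented offsets in $G_k$. It is therefore the same function for all blocks of $\mathcal K_k$, and Lemma 7(iv) makes it constant on each tile.

This pair does not decrease lexicographically along an arc of $\mathcal K_k$. Indeed, no summand of $u_{|G_k|}$ decreases. If the sum is unchanged, then so is every summand, and $v_k$ increases by exactly the increase of $\bar x_{a_k}$.

Going around the cycle, the pair must be constant. So all $t$ arcs vanish at $a_k$. Together with walks inside the terminal components, they form a closed walk that survives the pinning of $a_k$. They thus lie in one successor of $\mathcal K_k$.

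By induction, they are arcs of one terminal component. By Lemma 6, all paths witnessing them are local. The case $t=1$ proves the second claim.

Now suppose there is a cycle through at least two distinct nodes. By (C3) it contains a tile, so the argument above applies. Local paths contain no leftovers. Hence the cycle consists of at least two distinct tiles of one terminal component.

No $\bar x_i$ decreases along its arcs. Since $u_d$ is constant on tiles, each arc of the cycle preserves the first $d$ digits of every offset. The quotients $\lfloor\xi_{i,d+1}/n_{i,d+1}\rfloor$ then do not decrease along these arcs and are constant on tiles, so they too are preserved. All tiles on the cycle have the same label, a contradiction. ∎

### 5.4 Execution and I/O cost

**Algorithm 1.** Visit the contracted graph in topological order. At each node:

1. Load the required versions produced by earlier nodes, including the current versions of commutative targets.
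2. Evaluate its instances, recomputing tapped versions as described below.
3. Store each newly produced version that is final or will be loaded later, as soon as it is produced.

**Lemma 9.** *A tile can be executed with $O(m)$ loads and $O(m)$ red pebbles.*

*Proof.* Let $\mathcal B$ be the set of blocks reachable by taps from the tile's blocks. Let $D\subseteq\mathcal B\times T$ be the smallest set containing the tile and closed under the following rule. If a member of $D$ taps a version whose last update lies in $\mathcal B\times T$, then that update belongs to $D$. Every member of $D$ is in the tile or precedes one of its instances.

We load three kinds of version.

- *Final operands of $D$.* There are $O(m)$ of them, by (1) and Lemma 7(ii). None contains an update from the tile, by the second claim of Lemma 8. So they are inputs or were completed by earlier nodes.
- *Tapped versions not produced in $D$.* Consider an ordered block with scan cell $b$. By Lemma 7(iii), it contributes at most one such version per line of $T$ in direction $b$. There are $|T_{[d]\setminus\{b\}}|=O(m)$ lines, because $[d]\setminus\{b\}\in\mathcal U$. Each such version is an input or was produced by an earlier node.
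- *Current versions of the tile's commutative targets.* There are $O(m)$ of them, by Lemma 7(ii).

We keep the first two kinds in fast memory throughout, and update the third kind in place.

To *sweep* a class, visit $T$ in a lexicographic order that follows all scan directions of the class. Such an order exists by Lemma 6(ii). At each point, evaluate the instances of the class that lie in $D$, in dependency order.

Within the class, a version is tapped only at its own point or at the next point of its line. So it suffices to retain two versions per line and block, which takes $O(m)$ pebbles.

When the sweep needs a version produced in $D$ by another class, obtain it through a fresh sweep of that class. The tap relation between classes is acyclic, so at most $q$ sweeps are active at once. None performs a load. Sweeping the tile's own class executes the tile. ∎

*Proof of Theorem 1(b).* Choose $\eta$ small and $M_0$ large so that every node fits in $M$ red pebbles. By Lemma 7(i), there are $O(N^d/M^\sigma)$ tiles. Each takes $O(M)$ loads, and each leftover takes $O(1)$.

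Every stored version is either loaded later or final. There are $O(N^{d-1})$ final versions to store, since no target has $d$ distinct variables. The total cost is therefore
$$O\big(N^d/M^{\sigma-1}+N^{d-1}M^{d+1}\big).$$
The first term dominates when $N\ge M^{d+\sigma}$, and $\sigma\le d$. ∎

## 6 Bounds for Example Kernels

We name cells after their variables and assume $N\ge M^{2d}$ unless stated otherwise. We use Shearer's inequality: if weights $\alpha_U\ge0$ cover every cell at least once, then $h(B)\le\sum_U\alpha_Uh(U)$.

**LU factorization.** In the program of Section 2.2, dependencies between the depth-3 instances increase $k$. A path from a block through a final value reaches $k'\ge\min(i,j)$, which is in a later cell.

So each component is a single block whose loops move only $k$. It is terminal, and the subscripts $ij,ik,kj$ give $\sigma=3/2$. We recover the known cost $\Theta(N^3/\sqrt M)$.

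**Modified Gram–Schmidt.** The depth-3 statements, both guarded by $k<j$, are
$$R[k,j]\mathrel{\oplus}=V[i,k]\,A^{<k}[i,j],\qquad A[i,j]\leftarrow A[i,j]-V[i,k]\,R[k,j].$$
Here $A^{<k}$ taps the version before step $k$. Statements of depth 2 normalize the final columns of $A$ into $V$.

The blocks with given cells for $j$ and $k$ form a component with $G=\{j,k\}$ and $E=\{k\}$. The scheduler must pin $k$, and then $h(ijk)=h(ij)\le1$. The cost is $\Theta(N^3)$, in agreement with [6].

This example also shows that Theorem 1(a) needs some restriction on $P$. With $\Theta(N^2/M)$ processors, each can keep a square block of $A$ in fast memory and move $O(\sqrt M)$ words per step. The total is then $O(N^3/\sqrt M)$.

**An intermediate exponent.** Consider a recurrence on a three-dimensional grid with a vector at each position:
$$Y[i,j,k,a]\mathrel{\oplus}=X[i,j,k,b]\;U[i,a,b]\;V[j,a,b]\;W[k,a,b],$$
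$$X[i,j,k,b]\mathrel{\oplus}=Y[i',j,k,b]\quad(i'<i),$$
together with the analogous updates of $X$ along $j$ and $k$.

The blocks updating $X$ lie on no cycle and have value 2. One instance of the first statement precedes another exactly when its position $(i,j,k)$ is different and coordinatewise no larger. So the components of this statement have $G=E=\{i,j,k\}$, and all three cells are eventually pinned. Each is then determined by the other two, and
$$3h(ijkab)=3h(ijab)\le h(ija)+h(ijb)+h(iab)+h(jab)\le4.$$
Equality holds when $h(U)$ is one third of the dimension of the projection to $U$ of the subspace $i+j+k=0$. Thus $\sigma=4/3$.

Without the dependency constraints, (1) has value $7/5$. It is attained by weights $1/5$ on $i,j,k$ and $2/5$ on $a,b$. It is certified by Shearer weights $2/5$ on $X,Y$ and $1/5$ on $U,V,W$.

On the other hand, a Cartesian-product tile of the first statement with no internal dependency contains a single position. It reuses no element of $U$. The three quantities are therefore all different:

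| Projection bound | True cost | Dependency-free rectangular tiles |
|---|---|---|
| $\Omega(N^5/M^{2/5})$ | $\Theta(N^5/M^{1/3})$ | $\Theta(N^5)$ |

**A conflict between statements.** Consider
$$
\begin{aligned}
S_1:\ & Y[i,j,a]\mathrel{\oplus}=U[i,a,b]\,X[i,j,b], &\qquad& T[i,j,a]\mathrel{\oplus}=Y[i',j,a]\quad(i'<i),\\
S_2:\ & Y[i,j,a]\mathrel{\oplus}=V[j,a,b]\,X[i,j,b], && X[i,j,a]\mathrel{\oplus}=T[i,j',a]\quad(j'<j).
\end{aligned}
$$
The blocks of the two statements on the right lie on no cycle and have value 2. Instances of $S_1$ and $S_2$ are dependent exactly when both $i$ and $j$ strictly increase. Thus $G=E=\{i,j\}$, and pinning either cell removes all arcs.

If $i$ is pinned, $S_1$ has value $3/2$, but $S_2$ has value at most 1 because $h(ijab)=h(jab)$. If $j$ is pinned, the roles are exchanged.

The program therefore costs $\Theta(N^4)$. Deleting either $S_1$ or $S_2$ lowers its cost to $\Theta(N^4/\sqrt M)$. So statements can destroy each other's reuse, whereas the composition rules of [5] account for the reuse they share.

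## 7 Related Work

**Pebbling and projections.** Cutting a pebbling into pieces is due to Hong and Kung [1] and was refined into $X$-Partitioning in [7]. The DAAP method [5] and its extension to overlapping accesses [8] give explicit leading constants, which we do not attempt. Christ et al. [2] prove projection bounds for affine subscripts. The matching tilings of [2, 3, 4] assume that the iterations may be reordered. IOLB [9] derives lower bounds automatically for affine programs without recomputation, with no guarantee of tightness. Dinh et al. [10] use entropy for communication bounds on sparse matrix multiplication.

**The hourglass pattern.** The closest work is [6]. Lemma 4 uses its observation that a small subcomputation cannot contain the whole dependency interval between two time steps. That paper also treats rectangular matrices and large memories, which our theorem does not cover. Its pattern has lexicographically ordered time dimensions. We also treat partially ordered time, the choices this creates, and the coupling of those choices across statements. We prove that the resulting constraints are complete for triangular programs at large $N$.

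**Scheduling.** Recursive decomposition into strongly connected components goes back to Karp, Miller and Winograd [11]. It underlies vectorization with direction vectors [12] and multidimensional scheduling [13]. Wavefronts are due to Lamport [14], and acyclicity as the condition for legal tiling to Irigoin and Triolet [15]. Evaluating recursion over dense orders by order types is standard in constraint databases [16].

**Polymatroid bounds.** Linear programs of the form (1) bound the sizes of joins with functional dependencies [17]. They are not tight in general [18], but a chain rule argument shows tightness for acyclic constraints [19]. Our constraints may be cyclic, and Lemma 7 uses the nesting (2) instead. Lemma 5 is related in spirit to projection inequalities for antichains [20].

## 8 Conclusions

For triangular programs with $M$ above a constant and $N\ge M^{2d}$, one finite game determines the sequential I/O complexity up to constant factors. The adversary's strategy proves the lower bound, and the scheduler's strategy produces a valid tiling that attains it. For this class, the gap between bounds and schedules identified in [5] is closed asymptotically.

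We have not determined leading constants or the cost of computing $\sigma$. Unequal loop ranges, reads of intermediate versions outside (C2), and the parallel regime in which the arrays fit in the combined fast memories also remain open.

## References

[1] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. STOC, 1981.

[2] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

[3] J. Demmel and A. Rusciano. Parallelepipeds obtaining HBL lower bounds. arXiv:1611.05944.

[4] G. Dinh and J. Demmel. Communication-optimal tilings for projective nested loops with arbitrary bounds. arXiv:2003.00119.

[5] G. Kwasniewski, T. Ben-Nun, A. N. Ziogas, T. Schneider, M. Besta, and T. Hoefler. On the parallel I/O optimality of linear algebra kernels: Near-optimal LU factorization. arXiv:2010.05975.

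[6] L. Eyraud-Dubois, G. Iooss, J. Langou, and F. Rastello. Tightening I/O lower bounds through the hourglass dependency pattern. arXiv:2404.16443.

[7] G. Kwasniewski, M. Kabić, M. Besta, J. VandeVondele, R. Solcà, and T. Hoefler. Red-blue pebbling revisited: Near optimal parallel matrix-matrix multiplication. arXiv:1908.09606.

[8] G. Kwasniewski et al. Pebbles, graphs, and a pinch of combinatorics: Towards tight I/O lower bounds for statically analyzable programs. arXiv:2105.07203.

[9] A. Olivry, J. Langou, L.-N. Pouchet, P. Sadayappan, and F. Rastello. Automated derivation of parametric data movement lower bounds for affine programs. arXiv:1911.06664.

[10] G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, and Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250.

[11] R. M. Karp, R. E. Miller, and S. Winograd. The organization of computations for uniform recurrence equations. J. ACM, 1967.

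[12] R. Allen and K. Kennedy. Automatic translation of FORTRAN programs to vector form. ACM TOPLAS, 1987.

[13] P. Feautrier. Some efficient solutions to the affine scheduling problem, Part II: Multidimensional time. Int. J. Parallel Programming, 1992.

[14] L. Lamport. The parallel execution of DO loops. Commun. ACM, 1974.

[15] F. Irigoin and R. Triolet. Supernode partitioning. POPL, 1988.

[16] P. Kanellakis, G. Kuper, and P. Revesz. Constraint query languages. J. Comput. Syst. Sci., 1995.

[17] G. Gottlob, S. T. Lee, G. Valiant, and P. Valiant. Size and treewidth bounds for conjunctive queries. J. ACM, 2012.

[18] M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS, 2017.

[19] H. Q. Ngo. Worst-case optimal join algorithms: Techniques, results, and open problems. PODS, 2018.

[20] K. Engel, T. Mitsis, C. Pelekis, and C. Reiher. Projection inequalities for antichains. Israel J. Math., 2020.
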